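# Stripes Maximize the Valid Counterfactual Probability in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\varepsilon$-valid counterfactual probability ($\varepsilon$-VCP) is the chance that a random perturbation of size at most $\varepsilon$ changes a prediction. Its average has been proposed as a scale for overfitting. We ask where this scale ends on fresh data, and which classifier reaches the end. For uniform perturbations in a ball, we answer exactly in every sufficiently large dimension $n$. Among periodic classifiers, the only maximizers are parallel stripes of one particular width, about $2\pi\varepsilon/n$. Their value is also the small-$\varepsilon$ supremum over all classifiers under any data density, and it exceeds $1/2$ by $(2/e)^{n/2+o(n)}$. Sampling from the counterfactual shell changes this excess by an exponentially small fraction. The same proof solves the two-color probabilistic Hadwiger–Nelson problem in all large dimensions.

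## 1 Introduction

A diagnostic is hard to read without knowing its range. Veglianti et al. [1] propose the average $\varepsilon$-VCP as a diagnostic of overfitting, on the grounds that a convoluted decision boundary places counterfactuals near every data point. For a linear model, they show that the $\varepsilon$-VCP tends to $1/2$ as the margin vanishes. For a non-linear model, the training average can approach $1$: put each training point in a tiny island surrounded by the other label.

Islands around the training points are of no use on fresh data. *How large can the population average be, and what does the best classifier look like?* One might expect a boundary that bends in all $n$ directions. We show that in high dimension the best boundary does not bend at all. Our contributions are:

- $(i)$ We show that the largest population average has a limit as $\varepsilon\to0$ that is the same for every data density (Lemma 3.1).
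- $(ii)$ We compute this limit exactly for all large $n$, for perturbations in a ball or on a sphere, and prove that stripes are the only periodic maximizers (Theorem 4.3).
- $(iii)$ We derive this from a dimension-free stability theorem for the Fourier spectrum of a binary function (Theorem 4.2).
- $(iv)$ We obtain sharp asymptotics for perturbations in the counterfactual shell (Theorem 4.4).

Sections 2 and 3 cover earlier work and definitions. Section 4 presents the results, Section 5 their limitations, and Section 6 concludes. Appendix A proves the stability theorem.

## 2 Related Work

***Counterfactuals and Random Perturbations.*** The $\varepsilon$-VCP appears as a volume fraction of a ball in [2] and in the experiments of [1], while the theory in [1] uses a shell. Related probabilities are studied as measures of robustness [3, 4]. These works evaluate or reduce the probability of a label change, whereas we maximize it.

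***Needles and Maximum Cuts.*** Bourgeat et al. [5] ask which coloring makes the ends of a random unit needle most likely to differ. For two colors in the plane, they use an equilateral triangle to prove that stripes are optimal. In $\mathbb R^n$, their method applied to a simplex gives the upper bound $1/2+O(1/n)$. The eigenvalue bound for maximum cuts [6] is much stronger. It gives $1/2+\Lambda/2$, where $-\Lambda$ is the minimum of a normalized Bessel function, familiar from distance-avoiding sets [7]. Gaussian rounding [8] achieves $1/2+\arcsin(\Lambda)/\pi$. We find the exact optimum, which is $1/2+(4/\pi^2+o(1))\Lambda$. Stripes also occur in numerical solutions of the spherical grasshopper problem [9].

***Stripe Formation.*** Optimality of stripes has been proved for isotropic energies in which a perimeter term competes with a power-law kernel [10], or with Ohta–Kawasaki and Yukawa interactions [11, 12]. Our objective has no perimeter term, its symbol changes sign infinitely often, and its competitors are merely measurable. Our proof uses the function $\psi^2+|\nabla\psi|^2$ and Bochner's formula, both classical in gradient estimates for eigenfunctions [13].

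We know of no earlier exact solution of the ball or needle problem in any dimension above two.

## 3 Background and Preliminaries

A classifier is a Borel function $f:\mathbb R^n\to\{-1,1\}$. It is *periodic* if it is invariant under some full-rank lattice. We then write $\langle\cdot\rangle$ for the mean over the corresponding torus. The letters $c,C$ denote positive constants that do not depend on $n$, $f$ or the lattice.

**Definition 3.1 (Margin).** The margin of $x$ is $\gamma(x)=\inf\{|x-x'|:f(x')\ne f(x)\}$.

**Definition 3.2 (Ball, Sphere and Shell $\varepsilon$-VCP).** Let $v^\varepsilon(x)=\mathbb P[f(x+r)\ne f(x)]$ for $r$ uniform in the ball $|r|<\varepsilon$. Define $w^\varepsilon(x)$ likewise with the sphere $|r|=\varepsilon$, and $p^\varepsilon(x)$ with the shell $\gamma(x)\le|r|<\varepsilon$. Thus
$$p^\varepsilon=\frac{v^\varepsilon}{1-(\gamma/\varepsilon)^n}\quad\text{if }\gamma<\varepsilon,$$
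and we put $p^\varepsilon=0$ otherwise.

In [1], the margin is the distance to the zero set of a score. For a continuous score this is at most $\gamma$, so the resulting probability lies between $v^\varepsilon$ and $p^\varepsilon$, and Theorem 4.4 covers it too.

**Definition 3.3 (Counterfactual Ceiling).** For $F\in\{v,w,p\}$, let $\mathcal C_n(F)$ be the supremum of $\langle F^\varepsilon\rangle$ over all periodic classifiers. By scaling, it does not depend on $\varepsilon$.

**Lemma 3.1 (The Ceiling Is Independent of the Data).** *For every probability distribution $P$ on $\mathbb R^n$ with a density,*
$$\lim_{\varepsilon\to0}\ \sup_f\ \mathbb E_{x\sim P}\,F^\varepsilon(x)=\mathcal C_n(F),$$
*where the supremum is over all classifiers.*

*Proof.* The value $F^\varepsilon(x)\in[0,1]$ depends only on $f$ within distance $\varepsilon$ of $x$. Restrict $f$ to a cube of side $\ell$ and extend it periodically. This changes $F^\varepsilon$ on at most a fraction $2n\varepsilon/\ell$ of the cube, so the original average over the cube is at most $\mathcal C_n(F)+2n\varepsilon/\ell$. Approximating $P$ in total variation by finite mixtures of uniform distributions on cubes gives the upper bound.

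Conversely, let $f$ be periodic. The classifier $f(x/\varepsilon)$ has statistic $F^1(x/\varepsilon)$ at radius $\varepsilon$, and this converges weak-$*$ in $L^\infty$ to $\langle F^1\rangle$. ∎

## 4 The Largest Average $\varepsilon$-VCP

### 4.1 Intuition

In high dimension, a classifier gains appreciably over $1/2$ only from Fourier mass near one sphere of frequencies. A binary function cannot place all its mass there, because taking signs creates harmonics. A square wave keeps $8/\pi^2$ of its mass in its fundamental frequency, and we will show that no binary function does better.

This is not enough for an exact result, since a competitor might give up a little mass to move its harmonics to better frequencies. We rule this out by showing that the possible gain is at most *linear* in the mass given up, with a coefficient that tends to zero as $n$ grows.

### 4.2 The Spectral Form of the Average

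Take $(F,\nu)=(v,\,n/2)$ or $(w,\,n/2-1)$. The characteristic function of the perturbation is $\Omega(\varepsilon|\xi|)$, where
$$\Omega(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t).$$
For a periodic classifier $f=\sum_\xi\hat f(\xi)e^{i\xi\cdot x}$, define the probability measure $\mu_f=\sum_\xi|\hat f(\xi)|^2\delta_{|\xi|^2}$. Parseval's identity gives
$$\langle F^\varepsilon\rangle=\frac12-\frac12\int\Omega(\varepsilon\sqrt\lambda)\,d\mu_f(\lambda).\tag{1}$$
Let $t_0$ be the first positive zero of $J_{\nu+1}$, which is the first positive critical point of $\Omega$. Put $\Lambda=-\Omega(t_0)$ and $M=-\Omega/\Lambda$. Sums over $j$ always run over the odd positive integers.

### 4.3 Linking the Ceiling to the Decision Boundary

#### 4.3.1 Case 1: Striped Classifiers

*Stripes of frequency $k$* are the classifiers equal almost everywhere to $\operatorname{sgn}\sin(k\,u\cdot x+b)$, for a unit vector $u$ and $b\in\mathbb R$. For $k=1$ their spectral measure is
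$$\mu^\circ=\frac8{\pi^2}\sum_j j^{-2}\delta_{j^2}.$$
By (1), stripes of frequency $t/\varepsilon$ have average
$$S(t)=\frac12-\frac4{\pi^2}\sum_j\frac{\Omega(jt)}{j^2}.$$

**Lemma 4.1 (The Candidate Stripes).** *For large $\nu$, the following hold.*

*(a) We have $t_0=\nu+O(\nu^{1/3})$ and $\Lambda=(2/e)^\nu\exp(O(\nu^{1/3}))$. For $t\ge\nu$ and $0\le k\le4$, we have $|M^{(k)}(t)|\le C\nu(t_0/t)^\nu$.*

*(b) On $|t-t_0|\le1/2$, we have $M''\le-1/4$ and $|M'|\le1$. For all other $t\ge0$, we have $M\le0.97$. On $[0,t_0-2]$, we have $M<0$.*

*(c) $S$ has exactly one critical point $t_*$ with $|t_*-t_0|\le1/2$. It satisfies $t_*=t_0+O(\nu3^{-\nu})$ and*
$$S(t_*)=\frac12+\frac4{\pi^2}\Lambda\,\bigl(1+O(\nu3^{-\nu})\bigr).$$

*Proof.* We use three standard facts [14, §§10.14, 10.21]: $t_0=\nu+O(\nu^{1/3})$; $J_\nu(t_0)=J'_{\nu+1}(t_0)\sim-1.113\ldots\,\nu^{-2/3}$; and $|J_\alpha|\le1$ on $[0,\infty)$ for $\alpha\ge0$. With Stirling's formula and $2J_\alpha'=J_{\alpha-1}-J_{\alpha+1}$, they give (a).

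Next, $M''+\frac{2\nu+1}tM'+M=0$, with $M(t_0)=1$ and $M'(t_0)=0$. Hence $M(t_0+\tau)\to(1+\tau)e^{-\tau}$ in $C^2$ on bounded intervals. The function $M$ increases on $[0,t_0]$. The function $M^2+M'^2$ is non-increasing, and its value at $t_0+1/2$ tends to $5/(2e)<0.97^2$. These observations give (b).

Finally, (a) shows that $\sum_{j\ge3}j^{-2}M(jt)$ has $C^2$ norm $O(\nu3^{-\nu})$ on $|t-t_0|\le1/2$. So (c) follows from the concavity in (b). ∎

#### 4.3.2 Case 2: Arbitrary Classifiers

For a smooth function $q$ on $\mathbb R$, write $\|q\|_*=\max_{0\le k\le4}\sup_\lambda(1+|\lambda|)^{14}|q^{(k)}(\lambda)|$.

**Theorem 4.2 (Dimension-Free Spectral Stability).** *There are absolute constants $\delta_0,C_0,C_1>0$ with the following property. Let $f$ be a periodic classifier in any dimension, let $0<\delta\le\delta_0$, and put*
$$I=[1-\delta,1+\delta],\quad W=\mu_f(I),\quad V=\int_I(\lambda-1)^2d\mu_f,\quad \Theta=\frac8{\pi^2}-W+C_0V.$$
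*Then $\Theta\ge0$, with equality only for stripes of frequency $1$. Moreover, if $\|q\|_*<\infty$ and $\sum_jq'(j^2)=0$, then*
$$\Bigl|\int q\,d\mu_f-\int q\,d\mu^\circ\Bigr|\le C_1\|q\|_*\,\Theta.\tag{2}$$

*Proof Sketch.* Let $\psi$ be the normalized part of $f$ in the band $I$. Integrating the divergence of an explicit vector field shows that $\Theta$ controls the squared failure of $\psi^2+|\nabla\psi|^2=1$. On functions of the phase of $\psi$, the Laplacian then acts as in one dimension, up to errors of order $\sqrt\Theta$. These errors cancel on average. We therefore know the resolvent of the Laplacian, tested against $f$, up to $O(\Theta)$, which gives (2). Appendix A contains the full proof.

**Theorem 4.3 (Stripes Are Exactly Optimal).** *There is an $n_0$ such that, for all $n\ge n_0$ and $F\in\{v,w\}$,*
$$\mathcal C_n(F)=S(t_*)=\max_{t>0}\Bigl[\frac12-\frac4{\pi^2}\sum_j\frac{\Omega(jt)}{j^2}\Bigr].$$
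*A periodic classifier attains this value if and only if it consists of stripes of frequency $t_*/\varepsilon$. Their width is $\pi\varepsilon/t_*\sim2\pi\varepsilon/n$.*

*Proof.* Fix $\delta\le\min(\delta_0,1/10)$ with $C_0\delta^2\le1/100$. Rescale so that $\varepsilon=t_*$, and put $m(\lambda)=M(t_*\sqrt\lambda)$. By (1),
$$\langle F^\varepsilon\rangle=\frac12+\frac\Lambda2\int m\,d\mu_f.$$
Lemma 4.1 gives $m(1)\to1$ and $\sum_jm'(j^2)=0$. It also gives $|m^{(k)}(\lambda)|\le C\nu^5\lambda^{-\nu/2}$ for $\lambda\ge1+\delta/2$ and $k\le4$. In particular, $m'(1)=-\sum_{j\ge3}m'(j^2)\to0$.

Fix two smooth cutoffs, independent of $n$. The first, $\chi$, vanishes for $\lambda\le1+\delta/2$ and equals $1$ for $\lambda\ge1+\delta$. The second, $\chi_0$, is supported in $I$ and equals $1$ near $1$. Set
$$q=\chi m+m'(1)(\lambda-1)\chi_0.$$
Then $\|q\|_*\to0$ and $\sum_jq'(j^2)=0$. We claim that, for large $n$,
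$$m(\lambda)\le m(1)\bigl(1-C_0(\lambda-1)^2\bigr)\mathbb 1_I(\lambda)+q(\lambda)\qquad(\lambda\ge0).\tag{3}$$
There are four ranges to check.

- If $\lambda>1+\delta$, the two sides agree.
- If $\lambda<1-\delta$, then $t_*\sqrt\lambda\le t_0-2$, so $m<0=q$.
- If $|t_*\sqrt\lambda-t_0|\le1/2$, then $q=m'(1)(\lambda-1)$. By Lemma 4.1(b), $m''\le-c\nu^2$ on this interval, so Taylor's formula at $1$ gives (3).
- On the rest of $I$, we have $m\le0.97$, while the right side is at least $0.99\,m(1)-\|q\|_*$.

Equality holds in (3) at every odd square. Integrating (3) and applying (2), we obtain
$$\int m\,d\mu_f\le m(1)\Bigl(\frac8{\pi^2}-\Theta\Bigr)+\int q\,d\mu^\circ+C_1\|q\|_*\Theta\le\int m\,d\mu^\circ-\frac\Theta2$$
for large $n$. Therefore
$$\langle F^\varepsilon\rangle\le S(t_*)-\frac\Lambda4\,\Theta.\tag{4}$$
The bound and its equality case now follow from Theorem 4.2. ∎

***Remark #1:*** For $F=w$, Theorem 4.3 determines all optimal periodic two-colorings for the needle problem of [5] in dimensions $n\ge n_0$.

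***Remark #2:*** Thinner stripes have smaller margins and more boundary per unit volume, yet a strictly lower average $v^\varepsilon$. Shrinking the margins of a classifier therefore need not raise its average $\varepsilon$-VCP.

### 4.4 The Counterfactual Shell and the Range of the Proxy

Shell sampling rewards points whose margin is close to $\varepsilon$, and the reward factor is unbounded. We show that a classifier gains very little from this.

**Theorem 4.4 (The Ceiling for Shell Sampling).** *For $n\ge2$, every periodic classifier satisfies*
$$0\le\langle p^\varepsilon\rangle-\langle v^\varepsilon\rangle\le Cn^{3/2}e^{-n/2}.$$
*Consequently, with $\nu=n/2$,*
$$\mathcal C_n(p)=\frac12+\frac4{\pi^2}\Lambda\,\bigl(1+O(2^{-n/2+o(n)})\bigr),$$
*and the stripes of Theorem 4.3 attain this value within the stated error.*

*Proof.* Take $\varepsilon=1$ and drop the superscript. Since $p-v=p\gamma^n$ where $\gamma<1$, and $p=v=0$ elsewhere,
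$$\langle p-v\rangle=\int_0^1nt^{n-1}\langle p\,\mathbb 1_{\gamma>t}\rangle\,dt.\tag{5}$$
Fix a label $\sigma$, and let $A$ be the open $1/n$-neighborhood of $\{f=-\sigma\}$. For $r$ uniform in the unit ball, we claim that
$$p(x)\le2\,\mathbb P[x+r\in A]\quad\text{whenever }f(x)=\sigma.$$
If $\gamma(x)\le1-1/n$, this follows from $1-\gamma^n\ge1-1/e$. Otherwise, any ray from $x$ that meets the opposite label in the shell lies in $A$ at all radii in $(1-1/n,1)$. Those radii carry at least a fraction $1-1/e$ of the ball, which proves the claim.

By Stirling's formula, the density of $r$ is at most $C\sqrt n$ times that of $N(0,\mathrm{Id}/n)$. So $p\le C\sqrt n\,e^{\Delta/(2n)}\mathbb 1_A$ on $\{f=\sigma\}$. The Davies–Gaffney inequality [15] states, for Borel subsets $A,A'$ of the torus, that
$$\langle\mathbb 1_{A'}\,e^{\tau\Delta}\mathbb 1_A\rangle\le\langle\mathbb 1_A\rangle^{1/2}\langle\mathbb 1_{A'}\rangle^{1/2}\exp\bigl(-\operatorname{dist}(A,A')^2/4\tau\bigr).$$
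Take $A'=\{f=\sigma,\ \gamma>t\}$, whose distance from $A$ is at least $(t-1/n)_+$. Summing over $\sigma$ gives $\langle p\,\mathbb 1_{\gamma>t}\rangle\le C\sqrt n\,e^{-nt^2/2}$ for $t\le1$. Since $t^{n-1}e^{-nt^2/2}\le e^{-(n-1)/2}$, formula (5) gives the first assertion. The second follows from Theorem 4.3 and Lemma 4.1. ∎

This calibrates the proxy of [1]. In high dimension, and for $\varepsilon$ small enough in terms of the data density, no classifier has a population average appreciably above $1/2$. By Hoeffding's inequality, a large sample whose average is well above $1/2$ is then evidence that the classifier depends on that sample. A value near $1/2$ is no such evidence, since stripes achieve it without seeing any data.

## 5 Limitations and Future Work

First, we have not computed $n_0$, so Theorem 4.3 settles no named small dimension.

Second, exact optimality is proved for ball and sphere sampling. For the shell, (4) and Theorem 4.4 show that any periodic classifier beating the optimal stripes has $\Theta\le2^{-n/2+o(n)}$. We do not exclude such classifiers.

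Finally, for general data we let $\varepsilon\to0$ with $n$ fixed. At practical radii, variation in the data density can outweigh the exponentially small excess over $1/2$.

## 6 Conclusion

The average $\varepsilon$-VCP on fresh data has a small-radius ceiling that is the same for every data density. In high dimension we determined it exactly for ball and sphere sampling, and with a sharp leading term for shell sampling. The classifiers that offer the most counterfactuals have flat, parallel, equally spaced decision boundaries.

## A Technical Appendix: Full Proof of Theorem 4.2

All function norms on the torus use the normalized measure, and $\|\cdot\|$ is the $L^2$ norm. We put $\|\varphi\|_{H^1}^2=\|\varphi\|^2+\|\nabla\varphi\|^2$, with dual space $H^{-1}$. Matrices carry the Hilbert–Schmidt norm.

### A.1 Normalization and Two Identities

If $W<1/2$, then $\Theta\ge0.3$ and the theorem is immediate. Assume $W\ge1/2$ and $\delta\le1/10$. The mean $\lambda_0=W^{-1}\int_I\lambda\,d\mu_f$ satisfies $(\lambda_0-1)^2\le2V$.

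Dilate space so that $\lambda_0$ becomes $1$. We keep the name $f$ for the dilated classifier and call its spectral measure $\mu$. The symbols $\mu_f,W,V,\Theta$ keep their original values. Let $\Pi$ be the projection onto frequencies with $|\xi|^2\in I/\lambda_0\subset[1-3\delta,1+3\delta]$. Put $\psi=\Pi f/\sqrt{2W}$ and $h=\Delta\psi+\psi$. Parseval's identity gives
$$\|\psi\|^2=\|\nabla\psi\|^2=\tfrac12,\quad\langle f\psi\rangle=\sqrt{W/2},\quad\langle\psi h\rangle=0,\quad\|h\|^2\le2V,\quad\|\nabla h\|\le2\|h\|.$$

Since $\psi$ is a non-constant real trigonometric polynomial, both $\psi$ and $\nabla\psi$ are non-zero almost everywhere. Define
$$\rho=\sqrt{\psi^2+|\nabla\psi|^2},\quad s=\frac\psi\rho,\quad\omega=\frac{\nabla\psi}\rho,\quad a=1-s^2=|\omega|^2,\quad y=\omega\cdot\nabla\rho,$$
$$E=\nabla^2\psi+\frac\psi a\,\omega\otimes\omega,\qquad Q=\frac{a(|E|^2-|\nabla\rho|^2)}\rho,\qquad R=\frac{s^2|\nabla\rho|^2}\rho.$$
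Then $\nabla s=\omega-s\nabla\rho/\rho$ and $\nabla\rho=E\omega$. The latter gives $|\nabla\rho|^2\le a|E|^2$, so $Q\ge R\ge0$. Bochner's formula reads
$$\rho\Delta\rho+|\nabla\rho|^2=|\nabla^2\psi|^2-\psi^2+\psi h+\nabla\psi\cdot\nabla h.$$
Since $|\nabla^2\psi|^2-\psi^2=|E|^2-2\psi y/a$, it becomes $a\Delta\rho=Q-2sy+a(sh+\omega\cdot\nabla h)$.

A *profile* is an even or odd function $G$ on $[-1,1]$ whose restriction to $(0,1]$ extends smoothly to $[0,1]$. An odd profile may jump at $0$. Write $|G|_k$ for the $C^k[0,1]$ norm, and put
$$\overline G=\frac1\pi\int_{-1}^1\frac{G(s)\,ds}{\sqrt{1-s^2}},\qquad LG=aG''-sG'.$$
Under $s=\cos\phi$, the operator $L$ is $\partial_\phi^2$.

For continuous profiles $U$ and $B$, evaluated at $s$, the product rule now gives, almost everywhere,
$$\operatorname{div}(U\nabla\psi)=\rho(aU'-sU)-sU'y+Uh,\tag{6}$$
$$\operatorname{div}(aB\nabla\rho)=BQ+\Bigl(2B-\frac{aB'}s\Bigr)R+(aB'-4sB)y+aB(sh+\omega\cdot\nabla h).\tag{7}$$
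Both vector fields are locally Lipschitz on $\{\rho>0\}$.

For $b\in\{1,4\}$, the unique bounded solution of $aY'-bsY=G$ on $[0,1)$ is
$$T_bG(s)=-(1-s^2)^{-b/2}\int_s^1(1-t^2)^{b/2-1}G(t)\,dt.$$
Substituting $t=1-\tau(1-s)$ cancels the powers of $1-s$. It shows that $T_bG$ is smooth on $[0,1]$ and that
$$|T_bG|_k\le C|G|_k\qquad(k\le4).\tag{8}$$

### A.2 The Basic Inequality

Let $U_0$ be the odd extension of $T_1(s-2/\pi)$, and let $B_0$ be the even extension of $T_4(sU_0')$. Put $\mathcal O=\{|\rho-1|<1/2\}$ and
$$D^2=\bigl\langle(\rho-1)^2+Q+|\nabla\rho|^2\mathbb 1_{\mathcal O}+(|\psi|-f\psi)+h^2\bigr\rangle,$$
$$\mathcal E=(U_0+saB_0)h+aB_0\,\omega\cdot\nabla h.$$
Each of the five terms in $D^2$ is non-negative.

**Lemma A.1.** $\ \sqrt{W/2}+cD^2\le2/\pi+|\langle\mathcal E\rangle|+C\|h\|^2$.

*Proof.* For $s=\cos\phi\in[0,1]$,
$$U_0=\frac{2\phi}{\pi\sin\phi}-1,\qquad-U_0'(s)=\frac2\pi\cdot\frac{\sin\phi-\phi\cos\phi}{\sin^3\phi}.$$
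In particular $U_0(0)=0$, so $U_0$ is continuous. The numerator and denominator of the last fraction vanish at $\phi=0$. The ratio of their derivatives is $2\phi/(3\sin2\phi)$, which increases from $1/3$. Hence $-U_0'$ decreases in $s$ and is at least $2/(3\pi)$.

By its definition, $4B_0(s)$ is a weighted average of $-U_0'$ over $[s,1]$. Therefore
$$B_0\ge\frac1{6\pi},\qquad2B_0-\frac{aB_0'}s=-U_0'-2B_0\ge0.$$
Adding (6) and (7) cancels the terms in $y$ and gives
$$\operatorname{div}(U_0\nabla\psi+aB_0\nabla\rho)\ge|\psi|-\frac2\pi\rho+\frac Q{6\pi}+\mathcal E.\tag{9}$$

Let $\beta$ be $\rho-1$ truncated to $[-1/2,1/2]$. Then $4|\beta sy|\le2R+2\rho\beta^2\le2Q+3(\rho-1)^2$. Using (7) with $B=1$, we get
$$\operatorname{div}(a\beta\nabla\rho)\ge a|\nabla\rho|^2\mathbb 1_{\mathcal O}-\tfrac72Q-4(\rho-1)^2-h^2-|\nabla h|^2.\tag{10}$$

Set $X=U_0\nabla\psi+a(B_0+\beta/100)\nabla\rho$, and let $\zeta_\tau=\min\{(\rho/\tau-1)_+,1\}$. The field $\zeta_\tau X$ is Lipschitz on the torus, and $B_0+\beta/100>0$. Thus
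$$\langle\zeta_\tau\operatorname{div}X\rangle=-\langle\nabla\zeta_\tau\cdot X\rangle\le2\bigl\langle|U_0y|\,\mathbb 1_{\tau<\rho<2\tau}\bigr\rangle.$$
The right side tends to $0$ as $\tau\to0$, because $\rho$ is Lipschitz. Insert (9) and (10). Apply monotone convergence to the term in $Q$ and dominated convergence to the others.

Since $\langle\rho^2\rangle=1$, we have $\langle\rho\rangle=1-\frac12\|\rho-1\|^2$. As $\frac1{6\pi}>\frac7{200}$ and $\frac1\pi>\frac4{100}$, we obtain
$$\langle|\psi|\rangle+c\bigl\langle(\rho-1)^2+Q+a|\nabla\rho|^2\mathbb 1_{\mathcal O}\bigr\rangle\le\frac2\pi+|\langle\mathcal E\rangle|+C\|h\|^2.$$
To finish, use $|\nabla\rho|^2=a|\nabla\rho|^2+\rho R\le a|\nabla\rho|^2+\frac32Q$ on $\mathcal O$, and $\langle f\psi\rangle=\sqrt{W/2}$. ∎

### A.3 Estimates of Order $D$

Fix a smooth cutoff $\eta=\eta(\rho)\in[0,1]$, equal to $1$ on $[3/4,5/4]$ and supported in $(1/2,3/2)$. By Chebyshev's inequality, $\{\eta\ne1\}$ has measure at most $16D^2$. Since $\nabla\eta$ vanishes outside this set, we have $\|\nabla\eta\|\le CD$ and $\langle|\nabla\eta|\rangle\le CD^2$. For a profile $G$, write $\widetilde G=\eta\,G(s)$.

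**Lemma A.2.** *If $\delta_0$ is small enough, the following hold.*

*(a) For a continuous odd profile $G$, $\ \|\Delta\widetilde G-\widetilde{LG}\|_{H^{-1}}\le C|G|_2D$.*

*(b) For an odd profile $G$ and an even profile $U$,*
$$|\langle G(s)h\rangle|\le C|G|_1D\|h\|,\qquad|\langle U(s)\,\omega\cdot\nabla h\rangle|\le C|U|_2D\|h\|.$$
*The same bounds hold with a factor $\eta$ inside the means.*

*(c) The function $g=\eta(f-\operatorname{sgn}\psi)$ satisfies $\langle|gs|\rangle\le2D^2$ and $\|g\|_{H^{-1}}\le CD$.*

*Proof.* (a) For any continuous profile $U$, the formula for $\nabla s$ and (6) give
$$\|\nabla\widetilde U-\widetilde{U'}\nabla\psi\|+\|\operatorname{div}(\widetilde U\nabla\psi)-\eta(aU'-sU)\|\le C|U|_1D.\tag{11}$$
Apply the first estimate to $G$ and the second to $G'$, which is even and hence continuous.

(b) Inserting or removing $\eta$ costs an admissible error, since $\|1-\eta\|\le4D$. Let $\mathcal G$ be the space of odd profiles with $\overline{sG}=0$, and put
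$$K=\sup\{\|\Pi\widetilde G\|:G\in\mathcal G,\ |G|_1\le1\}\le1.$$
For $G\in\mathcal G$, define an odd function $Y$ by
$$Y(\cos\phi)=\int_0^\phi\sin(\phi-\tau)G(\cos\tau)\,d\tau+\alpha\cos\phi\qquad(0\le\phi\le\pi/2),$$
with $\alpha$ chosen so that $\overline{sY}=0$. The right side is smooth and even in $\phi$, so $Y$ is a profile. It is continuous, because $\overline{sG}=0$ gives $Y(0)=0$. Also $(L+1)Y=G$ and $|Y|_0\le C|G|_0$. Since $Y'=T_1(G-Y)$, two uses of (8) give $|Y|_2\le C|G|_1$.

By (a), if $|G|_1\le1$, then
$$\|\Pi\widetilde G\|\le\|(\Delta+1)\Pi\widetilde Y\|+CD\le C\delta K+CD.$$
For small $\delta_0$, this gives $K\le CD$.

Every odd profile is an element of $\mathcal G$ plus $2\,\overline{sG}\,s$. Since $h=\Pi h$, $\|\widetilde s-\psi\|\le CD$ and $\langle\psi h\rangle=0$, the first bound follows. For the second, replace $U\omega$ by $\widetilde U\nabla\psi$, at a cost of $C|U|_0D$ in $L^2$. Then integrate by parts, use (11), and apply the first bound to the odd profile $aU'-sU$.

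(c) The first bound follows from $|f-\operatorname{sgn}\psi|\,|\psi|=|\psi|-f\psi$. For the second, take a smooth real $\varphi$ and put $b=\min(|\varphi|,1/2)$. Then
$$|g\varphi|\le|gs|+2\eta(b-|s|)_++2\varphi^2.$$
Let $Z=\int_0^s(b-|t|)_+dt$, so that $|Z|\le b^2$ and $|\nabla Z-(b-|s|)_+\nabla s|\le b|\nabla b|$. We have $\nabla s\cdot\nabla\psi=\rho a-sy$, and $\rho a\ge3/8$ wherever $\eta(b-|s|)_+\ne0$. Expanding $\langle\operatorname{div}(\eta Z\nabla\psi)\rangle=0$ therefore gives
$$\langle\eta(b-|s|)_+\rangle\le C\bigl\langle b\,(\eta|y|+|\nabla b|+b+|h|+|\nabla\eta|)\bigr\rangle\le C(D^2+\|\varphi\|_{H^1}^2).$$
Thus $|\langle g\varphi\rangle|\le C(D^2+\|\varphi\|_{H^1}^2)$ for all $\varphi$. Optimizing over multiples of $\varphi$ proves (c). ∎

By (b), $|\langle\mathcal E\rangle|\le CD\|h\|$. Lemma A.1 and Young's inequality now give $2/\pi-\sqrt{W/2}\ge cD^2-CV$. Multiplying by $2(2/\pi+\sqrt{W/2})\in[2,3]$ gives $8/\pi^2-W\ge cD^2-CV$. For a large absolute constant $C_0$, we conclude that
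$$D^2+V\le C\Theta.\tag{12}$$

In particular, $\Theta\ge0$. If $\Theta=0$, then $\lambda_0=1$ and $\rho\equiv1$, while $E=0$ and $f=\operatorname{sgn}\psi$ almost everywhere. Near a point where $\nabla\psi\ne0$, the function $\arcsin\psi$ then has unit gradient and zero Hessian. By analyticity, $\psi=\sin(u\cdot x+b)$ everywhere, with $|u|=1$. This proves the first assertion of Theorem 4.2.

### A.4 Estimates of Order $D^2$

**Lemma A.3.** *The following hold for real or complex profiles.*

*(a) If $G$ is odd, then $|\langle\widetilde Gy\rangle|\le C|G|_2D^2$.*

*(b) If $G$ is even, then $|\langle\widetilde G\rangle-\overline G|\le C|G|_3D^2$.*

*(c) If $G$ is odd and continuous, then $|\langle\nabla\widetilde G\cdot\nabla\widetilde G\rangle-\overline{aG'^2}|\le C|G|_4^2D^2$.*

Here and below, products are bilinear, and a bar over a profile denotes its mean.

*Proof.* (a) Let $B$ be the even extension of $T_4G$, and expand $\langle\operatorname{div}(\eta aB\nabla\rho)\rangle=0$ using (7). The term in $y$ is $\langle\widetilde Gy\rangle$. The terms in $h$ are $O(|G|_2D^2)$ by Lemma A.2(b) and (8). All other terms are bounded pointwise by $C|B|_1(Q+|\nabla\rho|^2\mathbb 1_{\mathcal O})$.

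(b) Since $\langle\eta\rangle=1+O(D^2)$, we may assume $\overline G=0$. Then $T_1G(0)=0$, so the odd extension $U$ of $T_1G$ is continuous. By (6),
$$\operatorname{div}(\eta U\omega)=\widetilde G-\frac\eta\rho(sU)'y+\frac\eta\rho Uh+U\omega\cdot\nabla\eta.$$
Take means. By Cauchy–Schwarz, replacing $1/\rho$ by $1$ costs $O(|U|_1D^2)$. The last three terms are then controlled, in order, by part (a), Lemma A.2(b), and $\langle|\nabla\eta|\rangle\le CD^2$.

(c) On $\{\eta=1\}$,
$$\nabla\widetilde G\cdot\nabla\widetilde G=G'^2\bigl(a-2sy/\rho+s^2|\nabla\rho|^2/\rho^2\bigr).$$
On $\{\eta\ne1\}$, which has measure $O(D^2)$, we have $|\nabla\widetilde G|^2\le C|G|_1^2(1+|\nabla\rho|^2\mathbb 1_{\mathcal O})$. Hence
$$\langle\nabla\widetilde G\cdot\nabla\widetilde G\rangle=\langle\eta\,aG'^2\rangle-2\langle\eta\,sG'^2y\rangle+O(|G|_1^2D^2).$$
Apply (b) to the first term and (a) to the second. ∎

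### A.5 Comparing the Spectral Measures

For $z\in\mathbb C\setminus\mathbb R$, put $N=(1+|z|)/|\operatorname{Im}z|\ge1$. Let $G$ be the continuous odd profile with
$$G(\cos\phi)=\frac1z\Bigl(\frac{\cos(\sqrt z\,\phi)}{\cos(\sqrt z\,\pi/2)}-1\Bigr)\qquad(0\le\phi\le\pi/2).$$
It solves $(-L-z)G=\operatorname{sgn}$, so $G(\sin\theta)=\frac4\pi\sum_j\frac{\sin j\theta}{j(j^2-z)}$. This series gives $|G|_0\le CN$ and
$$\overline{aG'^2}-z\overline{G^2}=\overline{G\operatorname{sgn}}=\int\frac{d\mu^\circ(\lambda)}{\lambda-z}.\tag{13}$$
Since $G'=-T_1(1+zG)$ on $[0,1]$, iterating (8) gives $|G|_4\le C(1+|z|)^4N$.

Let $A=-\Delta-z$ and $\mathcal R=f-A\widetilde G$. Then
$$\mathcal R=(1-\eta)f+g+(\Delta\widetilde G-\widetilde{LG}),$$
so Lemma A.2 gives $\|\mathcal R\|_{H^{-1}}\le C(1+|G|_2)D$. The operator $A^{-1}:H^{-1}\to H^1$ has norm at most $2N$. Since $A$ is symmetric for the bilinear pairing,
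$$\langle fA^{-1}f\rangle=2\langle f\widetilde G\rangle-\langle\nabla\widetilde G\cdot\nabla\widetilde G\rangle+z\langle\widetilde G^2\rangle+\langle\mathcal RA^{-1}\mathcal R\rangle.$$
As $|G(s)|\le|G|_1|s|$, Lemma A.2(c) gives $\langle f\widetilde G\rangle=\langle\eta\,G(s)\operatorname{sgn}s\rangle+O(|G|_1D^2)$. Also $\langle\widetilde G^2\rangle=\langle\eta\,G^2\rangle+O(|G|_0^2D^2)$. Lemma A.3 now evaluates the first three terms, and (13) yields
$$\Bigl|\int\frac{d(\mu-\mu^\circ)(\lambda)}{\lambda-z}\Bigr|\le C(1+|z|)^9N^3D^2=C\,\frac{(1+|z|)^{12}}{|\operatorname{Im}z|^3}\,D^2.\tag{14}$$

We pass to general $q$ by the Helffer–Sjöstrand method [16]. Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
$$q^\sharp(t+i\tau)=\chi(\tau)\sum_{k=0}^3q^{(k)}(t)\frac{(i\tau)^k}{k!}.$$
Then $|\bar\partial q^\sharp|\le C\|q\|_*|\tau|^3(1+|t|)^{-14}\mathbb 1_{|\tau|\le2}$. The Cauchy–Pompeiu formula gives $q(\lambda)=\frac1\pi\int_{\mathbb C}\bar\partial q^\sharp(z)(\lambda-z)^{-1}dt\,d\tau$. By Fubini's theorem and (14),
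$$\Bigl|\int q\,d(\mu-\mu^\circ)\Bigr|\le C\|q\|_*D^2.$$

To undo the dilation, apply this to $\lambda\mapsto q(\lambda_0\lambda)$:
$$\Bigl|\int q\,d\mu_f-\frac8{\pi^2}\sum_j\frac{q(\lambda_0j^2)}{j^2}\Bigr|\le C\|q\|_*D^2.$$
As a function of $\lambda_0\in I$, the sum has second derivative $O(\|q\|_*)$, and its first derivative at $1$ is $\sum_jq'(j^2)=0$. Replacing $\lambda_0$ by $1$ therefore costs at most $C\|q\|_*V$. Together with (12), this proves (2). ∎
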